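# CONDITIONAL DENSITY ESTIMATION WITH LOW-ORDER INTERACTIONS: DIMENSION REDUCTION AND MINIMAX SAMPLE SIZES WITHOUT SPARSITY OR BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

Consider a conditional density of a response given $m$ covariates that interact only up to a fixed order $d\ge2$. Each covariate enters through a fixed number of bounded basis functions, and the design is a product measure or is suitably dominated by one. Neither sparsity nor an upper bound on the density is assumed. This article shows that positivity and normalization alone force a dimension reduction, and studies the minimax sample size for $L_1$-error $\delta$. For a response with $J$ levels and fixed small $\delta$, its order is $J^{\lfloor d/2\rfloor+1}+J\log m$ for every $d$. For $d=2$ its order in all parameters is $J^2\delta^{-6}+J\delta^{-4}\log m$, and for $d=3$ it is found up to a logarithmic factor. For a continuous response of smoothness $\alpha$, $d=2$ and $m\ge n$ polynomial in $n$, the minimax rate is $n^{-\alpha/(6\alpha+2)}$, against $n^{-\alpha/(6\alpha+1)}$ for bounded densities. The lower bounds are for the product design and $m\ge J\delta^{-4}$. For $d\ge4$ the joint dependence on $J$ and $\delta$ is left open.

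KEY WORDS: Categorical data; Curse of dimensionality; Interaction; Metric entropy; Minimax; Nonnegative polynomial; Oracle inequality.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where the predictor $X$ has $m$ covariates. The aim is to estimate the conditional density $f(y|x)$ when $m$ may greatly exceed $n$. An actuary who wants the distribution of a claim given many rating factors faces this problem.

The starting point is the manuscript of Efromovich, referred to below as E; see also Efromovich (2010). Following Hall, Racine and Li (2004), E attenuates the curse of dimensionality when the response is conditionally independent of some covariates. The Fourier expansion of $f$ is grouped by the number of interacting covariates, and an estimator mimics an oracle that discards the empty groups. The dimension is fixed and $f$ is bounded.

Suppose now that only the groups of order at most $d$ are present, but every covariate is relevant. The known theory of interaction models either pays a power of $m$ or assumes sparsity; see Dalalyan, Ingster and Tsybakov (2014) and Bhattacharya, Fan and Mukherjee (2024). A conditional density, however, is nonnegative and integrates to one for every $x$. In E the second property removes some terms from expansion (5). This article asks what the two properties achieve together.

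For bounded functions much is known. Eskenazis and Ivanisvili (2022) proved that a polynomial of degree $d$ from $\{-1,1\}^m$ to $[-1,1]$ can be learned with $L_2$-error $\delta$ from $O(\delta^{-2d-2}\log m)$ random evaluations. Eskenazis, Ivanisvili and Streck (2023) studied the metric entropy of this class using the junta theorem of Dinur, Friedgut, Kindler and O'Donnell (2007). Larger covariate alphabets are treated by Klein, Slote, Volberg and Zhang (2024) and Defant *et al.* (2026). These are the closest earlier results, and they correspond to a binary response. Applied to each of $J$ response levels with error $\delta/J$, the first bound becomes $(J/\delta)^{2d+2}\log m$.

The correct power of $J$ turns out to be $\lfloor d/2\rfloor+1$. Thus the cost is superlinear in $J$, although the number of parameters is linear in $J$. Also, at a fixed accuracy an odd order of interaction costs no more than the preceding even order. For $d=2$, and up to logarithms for $d=3$, the joint dependence on $J$ and $\delta$ is found as well. This yields minimax rates for a continuous response, and shows that the customary boundedness assumption changes the exponent of the rate.

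Section 2 defines the model and the oracle, and Section 3 defines the estimator. Section 4 presents the oracle inequality and the minimax results. Section 5 describes the least favorable densities. All proofs are in the Appendix.

## 2. ORACLE METHODOLOGY

Let the $i$th covariate have a known reference distribution $\mu_i$, and set $\mu:=\mu_1\times\dots\times\mu_m$. Let $\psi_{i0}=1,\psi_{i1},\dots,\psi_{is_i}$ be orthonormal in $L_2(\mu_i)$, with $1\le s_i\le s$ and $|\psi_{ij}|\le B$. For a categorical covariate this can be a complete basis. For a continuous covariate it means a series with a fixed cutoff, which is a restriction. Denote by $\mathcal L_d$ the span of the products
$$\psi_\nu(x):=\prod_{i=1}^m\psi_{i\nu_i}(x_i),\qquad |\nu|:=\#\{i:\nu_i\ne0\}\le d,$$
and by $\|\cdot\|_q$ the norm of $L_q(\mu)$. Throughout, $m\ge2$, $d\ge2$ and $T:=\lfloor d/2\rfloor$.

**Assumption 1.** *For every $x$ the function $f(\cdot|x)$ is a probability density, and for every $y$ the function $f(y|\cdot)$ belongs to $\mathcal L_d$.*

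For a response with $J\ge2$ levels, densities are taken with respect to the counting measure, and $\mathcal F_J$ is the class of all $f$ satisfying Assumption 1. For a response in $[0,1]$, fix $\alpha,Q>0$ and set $r:=\lfloor\alpha\rfloor+1$. Then $\mathcal F(\alpha,Q)$ is the class of all $f$ satisfying Assumption 1 and the Nikolskii condition
$$\int\!\!\int_0^{1-rt}|\nabla_t^rf(y|x)|\,dy\,\mu(dx)\le Qt^\alpha,\qquad 0<t\le1/r,\tag{1}$$
where $\nabla_t^r$ is the $r$th difference in $y$ with step $t$.

The design $P$, that is the distribution of $X$, may be unknown.

**Assumption 2.** *For all $g\in\mathcal L_d$ we have $\int|g|\,dP\le\Lambda\|g\|_2$.*

This holds if $P$ has a density with $\|dP/d\mu\|_2\le\Lambda$. It holds with $\Lambda=1$ if any $2d$ covariates are independent with marginals $\mu_i$, as in an orthogonal array. The loss is
$$\|f-g\|_P:=\int\!\!\int|f(y|x)-g(y|x)|\,dy\,P(dx).$$
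Positive constants $c,C,\delta_0$ depend only on $(d,s,B,\Lambda)$, and on $(\alpha,Q)$ for a continuous response.

Consider a categorical response and write $f_y:=f(y|\cdot)$. An oracle that knows $f$ selects a set $W$ of covariates and integrates out the others with respect to $\mu$. The result $f^W$ again belongs to $\mathcal F_J$. The oracle always has a good choice.

**Theorem 1. (Dimension reduction.)** *For every $f\in\mathcal F_J$ and every integer $K\ge1$ there is a set $W$ of at most $K$ covariates such that*
$$\rho(f,f^W):=\sum_y\|f_y-f^W_y\|_2\le C(J/K)^{1/2}.\tag{2}$$

Thus about $J\delta^{-2}$ covariates suffice for accuracy $\delta$, whatever $m$ is. The reduced density still has about $JK^d$ coefficients, and positivity must be used a second time. Set $\pi_y:=\int f_y\,d\mu$. Under the design $\mu$, the ratio $f_y^W/\pi_y$ is the density of the selected covariates given $Y=y$. Lemma A.1 identifies it with an element of
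$$\mathcal P(K):=\{p:\{-1,1\}^K\to[0,\infty):\ \deg p\le d,\ Ep=1\},$$
where the cube carries the uniform distribution. Let $H(K,\delta)$ be the logarithm of the least number of $L_2$-balls of radius $\delta$ that cover $\mathcal P(K)$.

**Lemma 1.** *Let $K\ge2$ and $0<\delta\le1/2$, and set $\kappa:=(d+3)^{-(d-T)}$. Then*
$$H(K,\delta)\le C\min\{K^T\delta^{-2/\kappa},\ K^d\log(1/\delta)\}.\tag{3}$$
*Further,*
$$H(K,\delta)\le CK\delta^{-2}\quad\text{if }d=2,\tag{4}$$
$$H(K,\delta)\le C(K\delta^{-2}+\delta^{-6})\log^7(K/\delta)\quad\text{if }d=3.\tag{5}$$

The first bound in (3) is the main technical step. It says that positivity halves the exponent of $K$.

## 3. ESTIMATOR

Fix $\delta\in(0,1/2]$, and let $\mathcal N\subset\mathcal F_J$ be a smallest $C\delta$-net of $\mathcal F_J$ in the metric $\rho$. The Appendix shows that, for a suitable $C$, Theorem 1 implies
$$\log|\mathcal N|\le CJ[\delta^{-2}\log m+H(sK,\delta)],\qquad K:=\lceil J\delta^{-2}\rceil.\tag{6}$$
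Let $\mathcal S$ be the family of sets $\{(x,y):g(y|x)>g'(y|x)\}$ with $g,g'\in\mathcal N$. The estimator is a conditional version of the rule of Yatracos (1985):
$$\hat f:=\arg\min_{g\in\mathcal N}\ \max_{S\in\mathcal S}\Big|n^{-1}\sum_{l=1}^n\Big[\sum_{y:(X_l,y)\in S}g(y|X_l)-I((X_l,Y_l)\in S)\Big]\Big|.\tag{7}$$
It does not use the design $P$.

A continuous response is reduced to a categorical one in a way that preserves positivity. Divide $[0,1]$ into $J$ equal cells, and let $b_{c1},\dots,b_{cr}$ be the Bernstein polynomials of degree $r-1$ on the $c$th cell. They are nonnegative and sum to one. If $Y$ falls into cell $c$, give it the label $(c,k)$ with probability $b_{ck}(Y)$. The conditional distribution of the label belongs to $\mathcal F_{rJ}$. Estimate it by (7) and set
$$\hat f(y|x):=\sum_{c,k}\hat f((c,k)|x)\,b^*_{ck}(y),\tag{8}$$
where $\{b^*_{ck}\}$ is the dual polynomial basis on the $c$th cell.

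**Remark 1.** The estimator uses $d$ and $\alpha$, and it requires an exhaustive search. Adaptation and computational efficiency are not claimed.

## 4. ORACLE INEQUALITY AND MINIMAX SAMPLE SIZE

**Theorem 2. (Oracle inequality.)** *Let Assumption 2 hold and let the response have $J$ levels. For any conditional density $f$, with interactions of any order, the estimator (7) satisfies*
$$E\|\hat f-f\|_P\le3\inf_{g\in\mathcal F_J}\|g-f\|_P+C\delta+C\Big[\frac{J\delta^{-2}\log m+JH(sK,\delta)}{n}\Big]^{1/2}.\tag{9}$$

Let $\mathcal F$ be either $\mathcal F_J$ or $\mathcal F(\alpha,Q)$. In the second case put $J:=\delta^{-1/\alpha}$ in the formulae below. Denote by $n^*(\delta)$ the smallest $n$ for which some estimator has risk at most $\delta$ over $\mathcal F$.

**Theorem 3. (Upper bounds.)** *Let Assumption 2 hold and $\delta\le\delta_0$. Then $n^*(\delta)\le C[J\delta^{-4}\log m+M]$, where one may take*
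$$M=\min\{J^{T+1}\delta^{-2T-2-2/\kappa},\ J^{d+1}\delta^{-2d-2}\log(1/\delta)\}\quad\text{for every }d,$$
$$M=J^2\delta^{-6}\quad\text{for }d=2,$$
$$M=(J^2\delta^{-6}+J\delta^{-8})\log^7(J/\delta)\quad\text{for }d=3.$$

**Theorem 4. (Lower bound.)** *Let $P=\mu$, $\delta\le\delta_0$ and $m\ge J\delta^{-4}$. Then for every $d\ge2$*
$$n^*(\delta)\ge c\,[J\delta^{-4}\log m+J\delta^{-2d-2}+J^{T+1}\delta^{-2T-4}].\tag{10}$$

Comparing the two theorems gives the main conclusions.

**Corollary 1.** *Consider $\mathcal F_J$ under the conditions of Theorem 4. For every $d\ge2$, with constants that may also depend on $\delta$,*
$$n^*(\delta)\asymp J^{\lfloor d/2\rfloor+1}+J\log m.\tag{11}$$
*For $d=2$, uniformly in $J$, $m$ and $\delta$,*
$$n^*(\delta)\asymp J^2\delta^{-6}+J\delta^{-4}\log m.\tag{12}$$
*For $d=3$ the order is $J^2\delta^{-6}+J\delta^{-8}+J\delta^{-4}\log m$, up to a factor of at most $\log^7(J/\delta)$.*

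**Corollary 2.** *Let $P=\mu$ and $n\le m\le e^n$, with $n$ large. For $d=2$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F(\alpha,Q)}E\|\hat f-f\|_P\asymp n^{-\alpha/(6\alpha+2)}+(n^{-1}\log m)^{\alpha/(4\alpha+1)}.\tag{13}$$
*For $d=3$ the same holds, up to a power of $\log n$, after adding the term $n^{-\alpha/(8\alpha+1)}$. For every $d$ the minimax risk is at most*
$$C(n^{-1}\log n)^{\alpha/((2\alpha+1)(d+1))}+C(n^{-1}\log m)^{\alpha/(4\alpha+1)}.$$

To obtain Corollary 2, solve the bounds for $\delta$. The condition $m\ge\delta^{-4-1/\alpha}$ holds for large $n$ because the relevant $\delta$ is at least $c(n^{-1}\log m)^{\alpha/(4\alpha+1)}$. For $d=3$ there is an elbow at $\alpha=1/2$: below it, three-way interactions do not change the exponent found for pairwise ones.

**Remark 2.** Let $d=2$, and suppose in addition that $f$ is at most $C_1\ge3/2$ times the uniform density. Then each function $Jf_y/C_1$ is one level of a conditional density with two levels. Applying (4) and (6) to each of these separately bounds the entropy by $CJ(\delta^{-4}+\delta^{-2}\log m)$, with $C$ depending on $C_1$. Further, Families I and II of Section 5 are bounded by $3/2$. Hence, under the conditions of Theorem 4, the bounded class has
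$$n^*(\delta)\asymp J\delta^{-6}+J\delta^{-4}\log m.$$
The first term of (13) then becomes $n^{-\alpha/(6\alpha+1)}$. So boundedness, which is part of Assumption 1 in E, changes the minimax exponent for every $\alpha$.

**Remark 3.** For $d\ge4$ the theorems identify the power of $J$ at fixed $\delta$ and the power of $\delta$ at fixed $J$. They do not match when both vary, so the rate for a continuous response is not determined. It is natural to conjecture that (10) is sharp up to logarithms.

## 5. LEAST FAVORABLE DENSITIES

In this section densities are taken with respect to the uniform distribution of the response. Let $\chi_1,\dots,\chi_N$ be functions of $y$ with values in $[0,1]$, disjoint supports and a common mean $\bar\chi\le1/N$. For a categorical response they are the indicators of $N=\lfloor J/2\rfloor$ levels. For a continuous response $\chi_c(y):=\chi(Ny-c+1)$, where $\chi$ is a fixed nonzero smooth bump supported in $(0,1)$. Set
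$$f(y|x):=1+\sum_{c=1}^N(\chi_c(y)-\bar\chi)g_c(x).\tag{14}$$
This is a conditional density, with $f\ge1/2$, provided that for all $x$
$$\min_cg_c(x)\ge-1/4,\qquad N^{-1}\sum_cg_c(x)\le1/4.\tag{15}$$
Only the average of the $g_c$ has to be bounded above.

Three random families produce the three terms of (10). They are written for binary covariates $u_i=\pm1$. The integer $R$ is of order $\delta^{-2}$, the constant $\eta$ is small, and $g_1,\dots,g_N$ are drawn independently.

*Family I.* Let $g_c:=(4R)^{-1}\sum_{i\in S_c}u_i$, where $S_c$ is a uniformly chosen set of $R$ covariates.

*Family II.* Take $d$ disjoint blocks of $R$ covariates. Let $g_c:=\eta R^{-(d+1)/2}\sum\pm u_{i_1}\cdots u_{i_d}$, with one index from each block. The signs are uniform, conditioned on $\max|g_c|\le1/4$.

*Family III.* Take $T$ disjoint blocks of $K:=NR$ covariates, and $R$ further covariates $v_1,\dots,v_R$. Let $q_{cl}$ be $T$-linear forms in the blocks whose coefficients are independent centered normal variables with variance $K^{-T}$. Set
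$$g_c:=\frac\eta R\sum_{l=1}^R\big[(v_l+q_{cl}(u))^2-2\big].\tag{16}$$

The first two families are classical bounded constructions. The third is specific to conditional densities. Each $g_c$ is bounded below because it is a shifted sum of squares. It may have high peaks, but the peaks of different levels occur at different $x$, so the average stays bounded. As a result every level can use about $J\delta^{-2}$ covariates, whereas a bounded level effectively uses only $\delta^{-2}$.

## CONCLUSION

In the model considered, a conditional density with low-order interactions always admits a dimension reduction, and the number of covariates enters the sample size only through $\log m$. The main cost comes from the resolution $J$ of the response. At fixed accuracy this cost is $J^{\lfloor d/2\rfloor+1}$. For pairwise interactions the minimax order is known in all parameters, and it differs from that of bounded densities. The joint order for $d\ge4$, and the case of growing cutoffs for continuous covariates, remain open.

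## APPENDIX: PROOFS

A function on a discrete cube is identified with its multilinear extension to the solid cube. Values of the extension are averages of values at vertices, so upper and lower bounds carry over. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor.

Two standard tools are used. First, if $g$ is a scalar or vector-valued polynomial of degree $k$ in independent uniform signs, then
$$\|g\|_q\le(q-1)^{k/2}\|g\|_2\ \ (q\ge2),\qquad\|g\|_2\le3^k\|g\|_1.\tag{A.1}$$
This is hypercontractivity (O'Donnell 2014, chap. 9); the vector case follows from the Minkowski inequality. In particular $\|p\|_2\le3^d$ on $\mathcal P(K)$.

Second, let $G$ be a standard normal vector. Sudakov's inequality says that a set $\mathcal A$ is covered by $\exp\{C\delta^{-2}(E\sup_{a\in\mathcal A}\langle a,G\rangle)^2\}$ Euclidean balls of radius $\delta$. Its dual form says that, for any norm $\|\cdot\|_\circ$, the Euclidean unit ball is covered by $\exp\{C\delta^{-2}(E\|G\|_\circ)^2\}$ balls of radius $\delta$ in that norm. See Ledoux and Talagrand (1991, sec. 3.3).

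**Lemma A.1.** *Set $\tau:=1/(sB)$. For $g\in\mathcal L_d$ and $u=(u_{ij})$ with entries in $[-1,1]$, define*
$$g^\flat(u):=\int g(x)\prod_{i=1}^m\Big[1+\tau\sum_{j=1}^{s_i}u_{ij}\psi_{ij}(x_i)\Big]\mu(dx).$$
*Then $g^\flat$ is multilinear of degree at most $d$. The map $g\mapsto g^\flat$ preserves positivity, constants and means. Moreover $\tau^d\|g\|_2\le\|g^\flat\|_2\le\|g\|_2$ and $\|g\|_2\le C\|g\|_1$.*

**Proof of Lemma A.1.** The product is a probability density in $x$, and its average over the vertices $u$ equals one. Hence positivity, constants and means are preserved, and $\|g^\flat\|_1\le\|g\|_1$. Orthonormality gives $\psi_\nu^\flat=\tau^{|\nu|}\prod_{i:\nu_i\ne0}u_{i\nu_i}$, which yields the comparison of $L_2$-norms. The last assertion follows from (A.1). ∎

**Proof of Theorem 1.** We use the Markov-inequality bound on $L_1$-influences; see Bačkurs and Bavarian (2014) and Filmus, Hatami, Keller and Lifshitz (2016). If $F$ is multilinear of degree at most $d$, then at every vertex $u$
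$$\sum_v|\partial_vF(u)|\le2d^2\max|F|.\tag{A.2}$$
Indeed, multiply by $\lambda\in[-1,1]$ those coordinates for which $u_v\partial_vF(u)>0$. Markov's inequality bounds the derivative at $\lambda=1$ by $d^2\max|F|$. The remaining coordinates are treated in the same way.

Set $\omega_y:=\pi_y+1/J$, so that $\sum_y\omega_y=2$. For signs $\sigma_y$ put $F_\sigma:=\sum_y\sigma_y\omega_y^{-1/2}f_y^\flat$. The $f_y^\flat$ are nonnegative and sum to one, so $|F_\sigma|\le J^{1/2}$. Further, $\partial_vF_\sigma(u)$ has degree at most $d$ in $(\sigma,u)$, and its second moment is
$$a_v^2:=\sum_y\omega_y^{-1}\|\partial_vf_y^\flat\|_2^2.$$
Averaging (A.2) and using (A.1) gives $\sum_va_v\le CJ^{1/2}$.

Retain the $K$ coordinates $v=(i,j)$ with the largest $a_v$, and let $W$ consist of the corresponding covariates $i$. The other coordinates satisfy $a_v\le CJ^{1/2}/K$, so their $a_v^2$ sum to at most $CJ/K$. Every monomial of $(f_y-f_y^W)^\flat$ contains one of these coordinates. Therefore $\sum_y\omega_y^{-1}\|f_y-f_y^W\|_2^2\le CJ/K$, and the Cauchy–Schwarz inequality gives (2). ∎

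Two auxiliary results are needed for Lemma 1. Let $V=(V_1,\dots,V_k)$, $k\le d$, be a partition of the $K$ coordinates, and write $u=(u_1,\dots,u_k)$ accordingly. Let $A_V(p)$ be the $k$-linear form, or tensor with $k$ slots, formed by the monomials of $p$ that have exactly one variable in each block.

**Lemma A.2.** *For $p\in\mathcal P(K)$ set $w(u):=2^{-k}\int_{[-1,1]^k}p(\lambda_1u_1,\dots,\lambda_ku_k)\,d\lambda$. Then*
$$|A_V(p)(u)|\le Cw(u),\qquad u\in[-1,1]^K.\tag{A.3}$$
*The polynomial $w$ has constant term 1 and $\|w\|_2\le3^d$. Each of its monomials has an even number of variables in every block, and hence meets at most $T$ blocks.*

**Proof of Lemma A.2.** The integrand is a nonnegative polynomial in $\lambda$ of degree at most $d$. Its coefficient of $\lambda_1\cdots\lambda_k$ is $A_V(p)(u)$. Equivalence of norms on this finite-dimensional space gives (A.3). Integration multiplies each monomial of $p$ by a number in $[0,1]$, which is zero unless all block degrees are even. ∎

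For a tensor $h$ with a set $U$ of slots, let $\beta(h)$ be the largest operator norm among the matrices obtained by splitting $U$ into two nonempty sets. Tensors with small $\beta$ are the eigenregular tensors of De and Servedio (2014). The next result says that a nonnegative polynomial is nearly orthogonal to them when they have more than $T$ slots.

**Lemma A.3.** *Let $p\in\mathcal P(K)$, $A:=A_V(p)$ and $U\subset\{1,\dots,k\}$ with $|U|>T$. Let $h$ be a unit tensor on the slots in $U$, and let $a$ be a unit tensor on the remaining slots ($a=1$ if there are none). Then*
$$|\langle A,a\otimes h\rangle|\le C\beta(h)^{1/(d+2)}.\tag{A.4}$$

**Proof of Lemma A.3.** Set $t:=c_0\beta(h)^{-1/(d+2)}$ with a small constant $c_0$. Since $|A|\le3^d$, we may assume $t\ge1$. Fix $e\in U$. Let $u$ denote independent uniform signs in all blocks other than $V_e$. In block $V_e$ we substitute the vector
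$$z:=t\,(a\otimes h)(u,\cdot).$$
Then $EA(u,z)=t\langle A,a\otimes h\rangle$ and $E|z|^2=t^2$. It suffices to prove $|EA(u,z)|\le C$.

*Step 1: a matrix bound.* For $j\in U\setminus\{e\}$ write $z=M_ju_j$, where the matrix $M_j$ does not depend on $u_j$. We claim that
$$E|M_j^\top M_j|^2\le Ct^4\beta(h)^2\le t^{-2d}.\tag{A.5}$$
The second inequality holds when $c_0$ is small.

For the first, note that the scalar factor $a(u)$ is independent of the rest and has a bounded fourth moment. The map $M\mapsto|M^\top M|^2$ is convex. By Jensen's inequality the remaining signs may therefore be replaced by standard normal variables at the cost of a constant.

Wick's formula now gives $3^{|U|-2}$ terms. In each, the slots of $U$ are divided into three classes according to how the four copies of $h$ are paired. The first class contains $j$, the second contains $e$, and the third may be empty. With indexes $i,l,o$ for these classes, the term is
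$$\sum h_{ilo}h_{il'o'}h_{i'l'o}h_{i'lo'}=\sum\Gamma_{lo,l'o'}\Gamma_{l'o,lo'},\qquad\Gamma_{lo,l'o'}:=\sum_ih_{ilo}h_{il'o'}.$$
By the Cauchy–Schwarz inequality it is at most $|\Gamma|^2\le\beta(h)^2$. This proves (A.5).

*Step 2: the mean of $w$.* The monomials of $w$ that avoid $V_e$ contribute 1 to $Ew(u,z)$. Any other monomial has an even number $\ell\ge2$ of variables in $V_e$ and meets at most $T-1$ other blocks. Since $|U\setminus\{e\}|\ge T$, it avoids some block $j\in U\setminus\{e\}$. Assign one such $j$ to it.

The monomials with a given pair $(j,\ell)$ sum to $\langle\zeta(u),z^{\otimes\ell}\rangle$, where $\zeta$ does not depend on $u_j$ and $E|\zeta|^2\le9^d$. Let $E_j$ denote expectation over $u_j$ and an independent copy $u_j'$. By (A.1),
$$|E_jz^{\otimes\ell}|^2=E_j(u_j^\top M_j^\top M_ju_j')^\ell\le C|M_j^\top M_j|^\ell.$$
By (A.1) and (A.5) the right side has bounded expectation. The Cauchy–Schwarz inequality gives $|Ew(u,z)|\le C$.

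*Step 3: leaving the cube.* Let $\Omega$ be the event $\max_i|z_i|>1$. For any $j\in U\setminus\{e\}$,
$$\Pr(\Omega)\le\sum_iEz_i^4\le3E\sum_i(M_jM_j^\top)_{ii}^2\le3t^{-2d}.$$
By the Hölder inequality and (A.1), both $A(u,z)$ and $w(u,z)$ have $L_2$-norm at most $Ct^d$. Inequality (A.3) applies outside $\Omega$. Hence
$$E|A(u,z)|\le CEw(u,z)+Ct^d\Pr(\Omega)^{1/2}\le C.\qquad∎$$

**Proof of Lemma 1.** The second bound in (3) is the volume bound for a ball of radius $3^d$ in dimension at most $CK^d$.

Consider the first bound. Call a tensor *simple* if it is a product of unit tensors on disjoint sets of at most $T$ slots each. Let $\|A\|_*$ be the supremum of $\langle A,a\rangle$ over simple $a$. For $p,p'\in\mathcal P(K)$ and $k>T$, set $\Delta:=A_V(p-p')$. We show that
$$|\Delta|\le C\|\Delta\|_*^\kappa.\tag{A.6}$$

For a simple tensor $a$ on the complement of $U$, let $\Delta_a$ be the tensor on $U$ obtained by contracting $\Delta$ with $a$. Let $\varphi_i$ be the supremum of $|\Delta_a|$ over all such $(U,a)$ with $1\le|U|\le i$. Then $\varphi_T\le\|\Delta\|_*$, $|\Delta|\le\varphi_k$, and all $\varphi_i\le C$.

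Let $|U|=i>T$. In any split of $U$ the smaller set has at most $T$ slots. A unit tensor on that set can be joined to $a$, and the product is still simple. Hence $\beta(\Delta_a)\le\varphi_{i-1}$. If $\Delta_a\ne0$, apply Lemma A.3 to $p$ and $p'$ with $h=\Delta_a/|\Delta_a|$. This gives
$$|\Delta_a|\le C(\varphi_{i-1}/|\Delta_a|)^{1/(d+2)}.$$
Thus $\varphi_i\le C\varphi_{i-1}^{1/(d+3)}$, and at most $d-T$ iterations yield (A.6).

Now let $V^k$ be the random partition that assigns coordinates to $k$ blocks independently and uniformly. A given monomial of degree $k$ appears in $A_{V^k}$ with probability $k!/k^k$. For a polynomial $g$ of degree at most $d$, let $g_{\le T}$ be its part of degree at most $T$, and define the norm
$$\|g\|_\circ:=\|g_{\le T}\|_2+\sum_{k=T+1}^dE\|A_{V^k}(g)\|_*.$$
Square (A.6), average over partitions, and use Jensen's inequality with $2\kappa\le1$. The result is
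$$\|p-p'\|_2\le C\|p-p'\|_\circ^\kappa,\qquad p,p'\in\mathcal P(K).\tag{A.7}$$

Let $G$ be a polynomial with independent standard normal coefficients. Each factor of a simple tensor lies on a sphere of dimension at most $K^T$. Restricting the factors to $1/(2d)$-nets reduces $\|\cdot\|_*$ by at most one half and leaves $\exp(CK^T)$ tensors. Hence $E\|G\|_\circ\le CK^{T/2}$.

By the dual Sudakov inequality, $\mathcal P(K)$ is covered by $\exp(CK^T\delta^{-2/\kappa})$ balls of radius $c\delta^{1/\kappa}$ in the norm $\|\cdot\|_\circ$. By (A.7) each meets $\mathcal P(K)$ in a set of $L_2$-diameter at most $\delta$. This proves (3).

Next let $d\le3$, and let $\Theta_2$ be the symmetric matrix of quadratic coefficients of $p$. We bound its nuclear norm by the rounding device of Krivine (1979). Let $Z$ be symmetric, with zero diagonal and operator norm at most 1. Set $\theta:=\operatorname{arcsinh}1$. Entrywise powers of $Z$ also have operator norm at most 1, so $\mathrm{Id}-(\sin\theta Z_{ij})$ is a correlation matrix.

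Let $u$ be the vector of signs of a centered normal vector with this covariance. Then $Eu_iu_j=-2\theta Z_{ij}/\pi$ for $i\ne j$, and odd moments vanish. Hence $0\le Ep(u)=1-\theta\langle\Theta_2,Z\rangle/\pi$. Removing the diagonal of a matrix at most doubles its operator norm, so
$$\|\Theta_2\|_{\rm nuc}\le C.\tag{A.8}$$
For $d=2$ it follows that $E\sup_{p\in\mathcal P(K)}\langle p,G\rangle\le CK^{1/2}$. Sudakov's inequality gives (4).

Finally let $d=3$. Fix a partition into three blocks and put $A:=A_V(p)$. Let $h$ be a tensor with operator norm at most 1 when its first slot indexes rows. Let $u=(u_2,u_3)$ be uniform and $z:=h(\cdot,u_2,u_3)$. Then $Ezz^\top\preceq\mathrm{Id}$.

By (A.1), with $L:=C\log K$ the event $\Omega:=\{\max_i|z_i|>L\}$ has probability at most $1/K$. Put $u_1:=zI(\Omega^c)/L$. The polynomial $w$ is quadratic, and (A.8) gives $Ew(u_1,u)\le C$. Using (A.3) and $E|z|^2\le K$, we get
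$$\langle A,h\rangle=EA(z,u)\le CL+CK^{1/2}\Pr(\Omega)^{1/2}\le CL.$$
Thus this matrix form of $A$ has nuclear norm at most $CL$.

The symmetric tensor $\Theta_3$ of cubic coefficients equals $27EA_{V^3}(p)$, with missing entries filled by zeros. So the same bound holds for $\Theta_3$ in each slot. Project each slot onto the $R$ leading singular vectors, where $R:=\min(K,\lceil CL^2\delta^{-2}\rceil)$. The squared error is zero if $R=K$ and at most $CL^2/R\le\delta^2/4$ otherwise.

The projected tensor is specified by a $K\times R$ matrix with orthonormal columns and a bounded vector in $\mathbb R^{R^3}$. Take $c\delta$-nets for these in the operator and Euclidean norms. This gives $H(K,\delta)\le C(KR+R^3)\log(1/\delta)$, which implies (5). ∎

**Proof of Theorem 2.** First we verify (6). By Theorem 1, $\rho(f,f^W)\le C\delta$ for one of at most $m^K$ sets $W$ of size $\min(K,m)$. Write $f_y^W=\pi_yp_y$, with $p_y:=1$ if $\pi_y=0$.

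By Lemma A.1, each $p_y$ is within $C\delta$ in $L_2$ of one of $\exp H(sK,\delta)$ functions of bounded norm. The vector $(\pi_y)$ is within $\delta$ in $\ell_1$ of one of $(C/\delta)^J$ vectors. Combining these choices covers $\mathcal F_J$. Moving the centers into $\mathcal F_J$ at most doubles the radius, and (6) follows.

Let $P_g$ be the joint distribution with design $P$ and conditional density $g$. Put $D(g):=\max_{S\in\mathcal S}|P_g(S)-P_f(S)|$, so that $D(g)\le\|g-f\|_P/2$. Let $\xi$ be the largest deviation of the averages in (7) from their means. There are at most $|\mathcal N|^3$ averages of bounded variables. Hoeffding's inequality gives $E\xi\le C[n^{-1}\log(2|\mathcal N|)]^{1/2}$.

For every $g\in\mathcal N$ we have $D(\hat f)\le D(g)+2\xi$. Using the set $\{\hat f>g\}$,
$$\|\hat f-g\|_P\le2D(\hat f)+2D(g)\le2\|g-f\|_P+4\xi.$$
Hence $\|\hat f-f\|_P\le3\min_{g\in\mathcal N}\|g-f\|_P+4\xi$. Assumption 2 gives $\|g-g'\|_P\le\Lambda\rho(g,g')$ on $\mathcal F_J$. Together with (6), this proves (9). ∎

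**Proof of Theorem 3.** For $\mathcal F_J$, apply (9) with $c\delta$ in place of $\delta$, and insert Lemma 1 with $K\asymp J\delta^{-2}$.

For $\mathcal F(\alpha,Q)$, formula (8) with the true label probabilities gives $\Pi_Jf$. This is the orthogonal projection in $y$ onto piecewise polynomials of degree less than $r$. By scaling, $\int|b^*_{ck}|\,dy\le C$. Hence $\Pi_J$ is bounded in $L_1$, and $\|\hat f-\Pi_Jf\|_P$ is at most $C$ times the loss for the labels.

We use Whitney's theorem in its averaged form (DeVore and Lorentz 1993, chap. 6). On an interval of length $1/J$, the best $L_1$-approximation of $g$ by a polynomial of degree less than $r$ has error at most
$$CJ\int_0^{1/(rJ)}\!\!\int|\nabla_t^rg(y)|\,dy\,dt,$$
where $y$ and $y+rt$ range over the interval. Summing over cells and using (1) gives $\|f-\Pi_Jf\|_\mu\le CJ^{-\alpha}$.

For each $y$ this difference belongs to $\mathcal L_d$. Assumption 2 and Lemma A.1 therefore give the same bound under $P$. Take $J=\lceil C\delta^{-1/\alpha}\rceil$ and apply the categorical result. ∎

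**Proof of Theorem 4.** We first work on the cube and build separated sets from the three families. Let $R$ be large and suppose that
$$m\ge\max(R^2,\ dR,\ TNR+R).\tag{A.9}$$
Call $g=(g_1,\dots,g_N)$ *admissible* if it satisfies (15) and $N^{-1}\sum_c\|g_c\|_2^2\le C/R$. For each family we verify that $g$ is admissible with probability at least $1/2$, and that for every function $g^*$
$$\Pr(\|g_c-g^*\|_2\le c_1R^{-1/2})\le e^{-D}.\tag{A.10}$$
Here $D=cR\log m$, $cR^d$ and $cR(NR)^T$ for Families I, II and III, respectively.

*Family I.* Admissibility is automatic. Two members of a ball of radius $R^{-1/2}/8$ have sets with at least $R/2$ common elements. A random set has such an overlap with a given one with probability at most $2^R(R/m)^{R/2}$. Since $m\ge R^2$, this gives (A.10).

*Family II.* Before conditioning, Hoeffding's inequality gives
$$\Pr(\max|g_c|>1/4)\le2^{dR+1}\exp(-R/(32\eta^2))\le1/2$$
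for small $\eta$. After conditioning, admissibility is automatic. Two members of a ball of radius $\eta R^{-1/2}/2$ differ in at most $R^d/4$ signs. The ball therefore has conditional probability at most $2\exp(-R^d/8)$.

*Family III.* The degree of $g_c$ is at most $2T\le d$. At each vertex the $K=NR$ values $q_{cl}(u)$ are independent standard normal variables. We have
$$g_c\ge-2\eta,\qquad N^{-1}\sum_cg_c\le2\eta K^{-1}\sum_{c,l}q_{cl}^2(u).$$
Apply $\Pr(\chi^2_K>CK)\le2^{K/2}e^{-CK/4}$ at each of the $2^{TK}$ vertices of the blocks. For small $\eta$, condition (15) then holds with probability at least $3/4$. Also $E\|g_c\|_2^2=6\eta^2/R$, so the norm condition holds with probability at least $3/4$.

The component of $g_c$ that is linear in $v$ is $2\eta R^{-1}\sum_lv_lq_{cl}$. It is an isotropic normal vector in a fixed subspace of dimension $RK^T$, with total variance $4\eta^2/R$. Project onto this subspace. By Anderson's inequality a ball has the largest probability when it is centered at zero. The lower tail of the chi-square distribution then gives (A.10) with $c_1=\eta$.

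*Separated sets.* Put $\bar\rho(g,g'):=N^{-1}\sum_c\|g_c-g'_c\|_2$. If $\bar\rho(g,g')\le c_1R^{-1/2}/2$, then at least half of the components are within $c_1R^{-1/2}$. By independence, such a ball has probability at most $2^Ne^{-ND/2}\le e^{-ND/4}$. A maximal $c_1R^{-1/2}/2$-separated set $\mathcal G$ of admissible tuples therefore has
$$|\mathcal G|\ge e^{ND/4}/2.\tag{A.11}$$

*Return to the covariates.* In the multilinear representation of each $g_c$, replace $u_i$ by $\psi_{i1}(x_i)/B\in[-1,1]$. The result belongs to $\mathcal L_d$ and still satisfies (15). All $L_2$-norms and distances change by factors between $B^{-d}$ and 1. Define $f_g$ by (14).

For any numbers $a_c$, the mean absolute value of $\sum_c(\chi_c-\bar\chi)a_c$ is at least $cN^{-1}\sum_c|a_c|$. For a continuous response this holds cell by cell, because $\chi$ is not constant. For a categorical response, the unused half of the levels controls the constant $\bar\chi\sum_ca_c$, and the used levels then control the $a_c$.

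Combining this with Lemma A.1 and $f_g\ge1/2$, distinct $g,g'\in\mathcal G$ satisfy
$$\|f_g-f_{g'}\|_\mu\ge c_2R^{-1/2},\qquad\mathrm{KL}(P_{f_g},P_{f_{g'}})\le\frac CN\sum_c\|g_c-g_c'\|_2^2\le\frac CR.\tag{A.12}$$

For a continuous response, the left side of (1) is at most
$$C\min\{1,(Nt)^r\}R^{-1/2}\le C(Nt)^\alpha R^{-1/2}.$$
Thus $f_g\in\mathcal F(\alpha,Q)$ when $N=\lfloor c_3R^{1/(2\alpha)}\rfloor$ with a small $c_3\le1$.

Choose $R=\lfloor c_4\delta^{-2}\rfloor$, with $c_4\le1$ so small that $c_2R^{-1/2}\ge8\delta$. For both types of response $cJ\le N\le J$. Condition (A.9) follows from $m\ge J\delta^{-4}$ when $\delta\le\delta_0$.

Suppose that an estimator has risk at most $\delta$. Choosing the $f_g$ nearest to it identifies $g$ with probability at least $3/4$. Fano's inequality and (A.12) give
$$\tfrac34\log|\mathcal G|-\log2\le Cn/R.$$
By (A.11), $n\ge cRND$. The three values of $D$ yield $cNR^2\log m$, $cNR^{d+1}$ and $cN^{T+1}R^{T+2}$. These are the three terms of (10). ∎
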